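# Superlinear Convergence with Exponent 1 + 1/n of a Modified PRP Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified PRP method of Zhang, Zheng and Zhang, with exact line search and $\mu_1=\mu_3$, on a strictly convex quadratic in $n\ge2$ variables whose Hessian has simple eigenvalues. The first direction is a small perturbation of the steepest descent direction. In this setting the classical methods either terminate or converge only linearly. We prove three results. (1) Among the starts whose first two gradients form an acute angle, a proportion tending to one as the perturbation shrinks satisfies $\|g_k\|=\exp(-k^{1+1/n+o(1)})$. (2) These runs never restart, since the parameter stays above a fixed fraction of the Fletcher–Reeves value. (3) If the condition number is below $17+12\sqrt2$, no start with an obtuse first angle attains this rate, so the starts that attain it have limiting proportion exactly one half.

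*Keywords:* conjugate gradient method; superlinear convergence; restart; integrable map; harmonic measure

## 1. Introduction

A conjugate gradient method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$. The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.2}$$

Zhang, Zheng and Zhang [1] proved sufficient descent and global convergence for the modified parameter

$$\beta_k^{MPRP}=\frac{\mu_1\left(\|g_k\|^2-\dfrac{|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2}\,g_k^Tg_{k-1}\right)}{\mu_2|g_k^Td_{k-1}|+\mu_3\|g_{k-1}\|^2}.\tag{1.3}$$

Their experiments use $\mu_1=\mu_3$. With this choice and exact line search,

$$\beta_{k+1}^{MPRP}=\psi_k\,\beta_{k+1}^{FR},\qquad \psi_k=1-\cos\theta_k\,|\cos\theta_k|,\tag{1.4}$$

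where $\theta_k$ is the angle between $g_k$ and $g_{k+1}$. Thus PRP corrects FR at first order in the loss of orthogonality, while MPRP corrects it only at second order. We ask what so weak a correction does to the rate of convergence.

On a strictly convex quadratic, all three methods terminate if $d_1=-g_1$. Other first directions arise when the iterates enter a quadratic region from outside. Crowder and Wolfe [2] showed by example that the classical method can then be merely linear. Powell [3] proved that it always either terminates or converges only linearly. The established remedy is to restart, which gives $n$-step quadratic convergence [4]; see also [5]. Recent work gives worst-case linear bounds for FR and PRP [6]. For gradient methods, superlinear convergence has been proved when the number of stored gradients is tied to the dimension [7], and disproved for the Barzilai–Borwein method when $n\ge4$ [8].

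We show that MPRP has a third kind of behavior. Suppose that the Hessian has simple eigenvalues. Then, for asymptotically at least half of the starts near $d_1=-g_1$ and all large $k$,

$$c\,\frac{k^{1+1/n}}{\log k}\le\log\frac1{\|g_k\|}\le C\,k^{1+1/n}\log^3k.\tag{1.5}$$

Up to logarithms, $N$ correct digits therefore cost $N^{n/(n+1)}$ iterations. We know of no earlier rate of this type for a conjugate gradient method.

The exponent can be explained as follows. The FR step conserves $n-1$ quantities that vanish at the standard start. When they have size $e^{-\ell}$, an average step reduces the gradient by a factor of about $e^{-\ell/n}$, and the states fill a phase volume of order $\ell^{n-1}$. The factor $\psi_k$ acts appreciably only on a part of bounded volume. So $\ell$ should gain one unit every $\ell^{n-1}$ steps, giving $\ell\approx k^{1/n}$.

The proof borrows several classical ideas. The integrals and coordinates are modeled on those of the discrete Neumann system [9, 10]. Angle variables built from harmonic measure come from finite-gap theory [11, 12]. Bounding time by phase volume is the idea of Kac's recurrence lemma [13]. We derive the forms that we need.

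Section 2 splits an iteration into a conservative step and a damping step. Section 3 proves the rate, and Section 4 compares the methods.

## 2. Preliminaries and Algorithm

**Assumption 2.1** $f(x)=\frac12x^TAx$, where $n\ge2$, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $0<\lambda_1<\dots<\lambda_n$. We write $\kappa=\lambda_n/\lambda_1$ and $\chi(t)=\prod_i(\lambda_i-t)$.

Up to a rigid motion and an additive constant, this covers every strictly convex quadratic with simple eigenvalues.

**Algorithm 2.2**

- **Step 1:** Choose $x_1\ne0$ and $\eta\perp g_1$. Set $d_1=-g_1+\|g_1\|\eta$ and $k=1$.
- **Step 2:** Compute $x_{k+1}$ by exact line search. Stop if $g_{k+1}=0$.
- **Step 3:** Compute $d_{k+1}$ from (1.1) and (1.4), increase $k$ by one, and return to Step 2.

Step 1 allows exactly the directions with $g_1^Td_1=-\|g_1\|^2$, a relation that holds after any exact line search. The *start* is the point $z_0=(g_1/\|g_1\|,\eta)$ of

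$$X=\{(\xi,\eta):\ \|\xi\|=1,\ \xi^T\eta=0\}.$$

Let $m$ be surface measure in $\xi$ times Lebesgue measure in $\eta\in\xi^\perp$. We identify a pair $(\xi,\eta)$ with $(s\xi,\eta/s)$ for $s>0$. With $w=\eta^TA\eta$, define

$$P(\xi,\eta)=(\xi,\ \eta-\xi/\|\xi\|^2),\qquad \Lambda(\xi,\eta)=(\xi+A\eta/w,\ \eta),\qquad F=\Lambda P.$$

For $z=(\xi,\eta)\in X$ with $\eta\neq0$, put $\xi^-=\xi-A\eta/w$ and let $\theta$ be the angle between $\xi$ and $\xi^-$. Set

$$\psi=1-\cos\theta|\cos\theta|,\qquad \rho=\xi^T\xi^-/\|\xi^-\|^2,\qquad Dz=(\xi,\psi\eta).$$

The vectors $p_k=d_k/\|g_k\|^2$ satisfy

$$g_{k+1}=g_k+\frac{Ap_k}{p_k^TAp_k},\qquad p_{k+1}=\psi_kp_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}.$$

Hence the states $z_k=(g_{k+1},p_k)$, regarded as points of $X$, obey

$$z_1=Fz_0,\qquad z_{k+1}=FDz_k\quad(k\ge1).\tag{2.1}$$

At $z_k$ we have $\xi^-=g_k/\|g_{k+1}\|$ and $\theta=\theta_k$. Omitting $D$ gives the FR method.

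For any pair $(\xi,\eta)$ define

$$a(t)=\sum_i\frac{\xi_i^2}{\lambda_i-t},\quad b(t)=\sum_i\frac{\xi_i\eta_i}{\lambda_i-t},\quad q(t)=\sum_i\frac{\lambda_i\eta_i^2}{\lambda_i-t},\quad \mathcal I=aq-tb^2+b.$$

The double poles of $aq-tb^2$ cancel. On $X$ we therefore have

$$\mathcal I(t)=\sum_i\frac{I_i}{\lambda_i-t},\qquad I_i=N_i+\xi_i\eta_i,\tag{2.2}$$

where $N_i$ is a quadratic form in $\eta$ and $|N_i|\le Cw$ with $C=C(A)$. Expansion at $t=\infty$ gives $\sum I_i=0$, $-\sum\lambda_iN_i=w$, and

$$J:=-\sum_i\lambda_iI_i=w-\xi^TA\eta=w\,\xi^T\xi^-.\tag{2.3}$$

**Lemma 2.3** The map $F$ is injective and preserves both $m$ and the vector $I$. If $I(z)\ne0$, the first component of $Fz$ is nonzero.

**Proof** When $\xi^T\eta=0$, the map $P$ fixes $a$ and acts by

$$b\mapsto b-\frac a{\|\xi\|^2},\qquad q\mapsto q+\frac{1-2tb}{\|\xi\|^2}+\frac{ta}{\|\xi\|^4}.\tag{2.4}$$

When $\xi^T\eta=-1$, the map $\Lambda$ fixes $q$ and acts by

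$$b\mapsto b+\frac qw,\qquad a\mapsto a+\frac{2tb-1}w+\frac{tq}{w^2}.\tag{2.5}$$

Both substitutions preserve $\mathcal I$. Since $\xi=0$ implies $\mathcal I=0$, the last assertion follows.

The maps $P$ and $\Lambda$ are injective, volume-preserving shears that commute with the scaling. Write a general pair as $(s\xi,(\eta+r\xi)/s)$ with $(\xi,\eta)\in X$. Lebesgue measure becomes $s^{-1}ds\,dr\,dm$. The map $\Lambda P$ fixes $r$ and multiplies $s$ by a factor independent of $s$. Its Jacobian with respect to $m$ is therefore one. ∎

In particular, $J(z_0)=J(z_1)$ has the sign of $g_2^Tg_1$.

**Lemma 2.4** Let $z\in X$ and $\eta\ne0$. Then, with $c=c(A)>0$,

$$|\rho|\le\frac{|J|}{\lambda_1},\qquad \frac{|J|}{\lambda_n(\|\eta\|+\|\eta\|^2)}\le|\cos\theta|\le\frac{|J|}{\lambda_1\|\eta\|},\qquad \frac1{\|\xi^-\|}\ge c\min\{1,|J|\},\tag{2.6}$$

$$I(Dz)=\psi\,\big(I-|\rho|JN/w\big),\qquad J(Dz)=\psi\,(1-|\rho|)\,J.\tag{2.7}$$

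On $Y=\{0<J\le\lambda_1/4\}$ we have $(1+\kappa)^{-2}\le\psi\le1$. Moreover, $D$ is injective on $Y$, and its Jacobian with respect to $\nu=J^{1-n}m$ is at least $1-2\rho$.

**Proof** Since $\eta^T\xi^-=-1$, we have $1/\|\eta\|\le\|\xi^-\|\le1+\kappa/\|\eta\|$. Also

$$\rho=\frac J{w\|\xi^-\|^2},\qquad \cos\theta=\frac J{w\|\xi^-\|},\qquad |J|\le w\|\xi^-\|\le\lambda_n(\|\eta\|+\|\eta\|^2).$$

These relations give (2.6) and $1-\psi=|\rho|J/w$. Then (2.7) follows from $I_i(Dz)=\psi^2N_i+\psi\xi_i\eta_i$.

On $Y$ we have $\psi=\sin^2\theta$. If $\|\eta\|\ge1$, then $\cos\theta\le1/4$. Otherwise $\sin\theta\ge1/(\|\xi^-\|\|\eta\|)\ge1/(1+\kappa)$.

Fix $\xi$ and a ray $\eta=s\eta_0$, $s>0$. By (2.3), the ray meets $Y$ in an interval. On this interval $\psi$ is a constant divided by $\|s\xi-A\eta_0/(\eta_0^TA\eta_0)\|^2$, so

$$\frac{d(s\psi)}{ds}=\psi(1-2\rho)>0.$$

Thus $D$ is injective, with $m$-Jacobian $\psi^{n-1}(1-2\rho)$. By (2.7), its $\nu$-Jacobian is $(1-2\rho)(1-\rho)^{1-n}\ge1-2\rho$. ∎

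Identity (2.7) is the special property of (1.3): when $J$ is small, damping multiplies the vector $I$ by $\psi$, up to an error $O(J^2)$.

## 3. Convergence analysis

For $J>0$ put $\ell=\log(1/J)$ and $K=I/J$. Write $J_k=J(z_k)$, and define $\ell_k$ and $\rho_k$ similarly. The vector $K$ lies in the affine space $\sum K_i=0$, $\sum\lambda_iK_i=-1$. Let $dK$ be Lebesgue measure on this space, or a point mass if $n=2$. Let $\Gamma_M$ be its compact subset defined by

$$1/M\le|K_i|\le M\ \text{ for all } i,\qquad |\Phi(K)|\ge1/M,\qquad\text{where }\ \Phi(K)=\sum_iK_i\log|\lambda_i\chi'(\lambda_i)K_i|.$$

Fix $M$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $A$ and $M$. Call $z$ *regular* if $K\in\Gamma_{2M}$ and $0<J\le J_*$, where $J_*=J_*(A,M)$ is sufficiently small. For regular $z$, Lemma 2.4 gives

$$K(Dz)-K(z)=O(J),\qquad 0\le\ell(Dz)-\ell(z)\le C(\cos^2\theta+J).\tag{3.1}$$

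In particular $K(Dz)\in\Gamma_{3M}$, so the estimates below apply to $Dz$ too.

For regular $z$, perturbation of the simple roots of $\chi$ gives

$$1-4t\mathcal I(t)=\prod_i\frac{t-\lambda_i'}{t-\lambda_i},\qquad \lambda_i'=\lambda_i-4\lambda_iI_i(1+O(J))\in\mathbb R.\tag{3.2}$$

Let $E_i$ be the closed interval between $\lambda_i$ and $\lambda_i'$, and put $\Omega=\overline{\mathbb C}\setminus\bigcup E_i$. Let $y$ be the square root of $1-4t\mathcal I$ in $\Omega$ with $y(\infty)=1$. It has no zeros in $\Omega$ and is positive at real points of $\Omega$. With $h=1-2tb$,

$$h^2-y^2=4t\,aq.\tag{3.3}$$

The function $a$ has at most $n-1$ finite zeros. They are simple and lie in $[\lambda_1,\lambda_n]$. If all $\xi_i\ne0$, there is one zero $u_j$ in each interval $(\lambda_j,\lambda_{j+1})$, and

$$\xi_i^2\,|\chi'(\lambda_i)|=\prod_j|u_j-\lambda_i|.\tag{3.4}$$

We first locate the states at which damping is appreciable, and estimate their volume.

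**Lemma 3.1** Suppose that $z$ is regular and $\tau=\cos\theta\ge J^{1/4}$. Then $|\xi_i|\ge c\tau$, $|u_j-\lambda_i|\ge c\tau^2$ and $h(u_j)>0$ for all $i,j$.

**Proof** By (2.6), $\|\eta\|\le CJ/\tau$, so $N_i=O(J^{3/2})$. Then (2.2) gives $|\xi_i\eta_i|\ge cJ$, and hence $|\xi_i|\ge c\tau$. The second bound follows from (3.4). Finally, $|b(u_j)|\le CJ/\tau^3\le CJ^{1/4}$. ∎

**Lemma 3.2** Let $L$ be large, and let $R\subset[L,2L]\times\Gamma_{2M}$ be a Borel set of $d\ell\,dK$-measure $|R|$. The states with $(\ell,K)\in R$ have $\nu$-measure at most $CL^{n-1}|R|$. Those that also satisfy $\cos\theta\ge L^{-n-1}$ have $\nu$-measure at most $C(\log L)^{n-1}|R|$.

**Proof** By (3.4), the $u_j$ are coordinates on each open orthant of the sphere. They satisfy $\eta^T\partial\xi/\partial u_j=-b_j/2$, where $b_j=b(u_j)$. Hence $dm=2^{1-n}\prod du_j\,db_j$.

For fixed $u$, the map $b_j\mapsto\mathcal I(u_j)=b_j-u_jb_j^2$ is at most two-to-one, and its derivative has modulus $y(u_j)$. Since $\chi\mathcal I$ is a polynomial of degree at most $n-2$, the linear map $I\mapsto(\mathcal I(u_j))_j$ has determinant of modulus at most $C/\prod|\chi(u_j)|$. The image of $m$ under $z\mapsto I$ therefore has density at most

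$$C\prod_{j=1}^{n-1}\int_{(\lambda_j,\lambda_{j+1})\cap\Omega}\frac{du}{\sqrt{\prod_i|u-\lambda_i||u-\lambda_i'|}}.$$

Each integral is $O(L)$ by (3.2). For the second assertion, Lemma 3.1 restricts the integration to $|u-\lambda_i|\ge cL^{-2n-2}$, which makes each integral $O(\log L)$. Finally, $J^{1-n}dI$ is a constant multiple of $d\ell\,dK$. ∎

The next lemma converts volume into time. Put

$$X_\delta=\{z\in X:\|\eta\|\le\delta\},\qquad Z_\delta=\{z\in X_\delta:\ J\ge\delta/M,\ K\in\Gamma_M\}.$$

**Lemma 3.3** For small $\delta$ there is a set $Z_\delta'\subset Z_\delta$, with $m(Z_\delta\setminus Z'_\delta)=o(\delta^{n-1})$, whose orbits consist of regular states. For every measurable $\varphi\ge0$,

$$\int_{Z'_\delta}\sum_{k\ge1}\varphi(z_k)\,d\nu(z_0)\le C\int_{\text{regular}}\varphi\,d\nu.\tag{3.5}$$

**Proof** For $z_0\in Z_\delta$, the sequence $J_k$ is positive, decreasing and at most $C\delta$. In particular, the algorithm never stops. Let $k^*\le\infty$ be the first $k$ with $J_1+\dots+J_k>\delta^{1/2}$. For $k\le k^*$, induction with (3.1) shows that $z_k$ is regular. Also, $z_0\mapsto z_k$ is injective, with $\nu$-Jacobian at least $\prod_{1\le j<k}(1-2\rho_j)\ge1/2$.

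We claim that each state equals $z_k$ for at most $C$ pairs $(z_0,k)$ with $z_0\in Z_\delta$. Take finitely many such pairs, and let $(z_0,k)$ have the largest $k$. By injectivity, each other pair $(z_0',k')$ gives a different index $j=k-k'\ge1$ with $Dz_j=z_0'$. At $z_j$ we then have $\|\eta\|\le C\delta$ and $J_j\ge\delta/M$. By (2.6), $\cos\theta_j\ge c$, so $J_{j+1}\le(1-c^2)J_j$. This can happen only boundedly often while $J_j\in[\delta/M,C\delta]$, which proves the claim.

Changing variables now gives

$$\int_{Z_\delta}\sum_{1\le k\le k^*}\varphi(z_k)\,d\nu\le C\int_{\text{regular},\ J\le C\delta}\varphi\,d\nu.$$

For $\varphi=J$, the right side is $O(\delta\log^n(1/\delta))$ by Lemma 3.2. Markov's inequality yields $\nu\{k^*<\infty\}=o(1)$. Since $m\le C\delta^{n-1}\nu$ on $Z_\delta$, we may take $Z'_\delta=\{k^*=\infty\}$. ∎

To relate $\ell_k$ to the decrease of $f$, we use elementary potential theory [14]. Let $\omega(t)\in\mathbb R^n$ be the vector of harmonic measures of $E_1,\dots,E_n$ in $\Omega$. Let $G$ be the Green function of $\Omega$ with pole at $0$. Extend both by their boundary values. Put $B=\ell\,\mathrm{Id}+B_K$, where

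$$(B_K)_{ii}=-\log(\lambda_i|K_i|),\qquad (B_K)_{ij}=-\log|\lambda_i-\lambda_j|\quad(i\ne j).$$

With $\mathbf 1=(1,\dots,1)^T$, define

$$\gamma=(\mathbf 1^TB^{-1}\mathbf 1)^{-1},\qquad \bar\omega=\gamma B^{-1}\mathbf 1,\qquad Q=B^{-1}-\gamma B^{-1}\mathbf 1\mathbf 1^TB^{-1}.$$

The Neumann series shows that $\bar\omega$ and $Q$ are smooth functions of $(1/\ell,K)$ up to $1/\ell=0$, and that

$$\gamma=\frac\ell n+O(1),\qquad Q=O(\ell^{-1}),\qquad \bar\omega=\frac{\mathbf 1}n-\frac{\Pi v}{n\ell}+O(\ell^{-2}).\tag{3.6}$$

Here $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, and $v=B_K\mathbf 1$ has entries $v_i=-\log|\lambda_i\chi'(\lambda_i)K_i|$. Finally, let $U_i(t)$ be the mean of $\log|t-s|$ over the equilibrium measure of $E_i$.

**Lemma 3.4** For regular $z$, uniformly in $t$,

$$\omega(t)=\bar\omega-QU(t)+O(J),\qquad \omega(\infty)=\bar\omega+O(J),\qquad G(\infty)=\ell/n+O(1).$$

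Moreover, $0\le G\le\ell/n+C$ on $[\lambda_1,\lambda_n]$.

**Proof** On $E_i$ we have $U_i=\log(|E_i|/4)$. By (3.2), it follows that $U_i=-B_{ij}+O(J)$ on $E_j$ for all $i,j$. Let $G_\infty$ be the Green function of $\Omega$ with pole at infinity. Since $U_i-G_\infty$ is bounded and harmonic,

$$U=G_\infty\mathbf 1-B\omega+O(J).$$

Multiply by $Q$, using $Q\mathbf 1=0$ and $QB\omega=\omega-\bar\omega$. This gives the first formula, and letting $t\to\infty$ gives the second.

Multiplying instead by $\bar\omega^T$ gives $G_\infty=\gamma+\bar\omega^TU+O(J)$. The maximum principle gives $G=G_\infty-\log|t|+O(1)$. The remaining claims follow, because $\bar\omega>0$ and $U_i\le C$ on $[\lambda_1,\lambda_n]$. ∎

By (3.3), $\sigma(u)=h(u)/y(u)$ equals $\pm1$ at every finite zero $u\in\Omega$ of $a$. Summing over these zeros, define

$$S(z)=\sum_u\sigma(u)\,\omega(u),\qquad H(z)=\sum_u\sigma(u)\,G(u).$$

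Below, $\equiv$ denotes equality modulo $\mathbb Z^n$.

**Lemma 3.5** Let $z$ be regular, and let $f^-$ and $f^+$ be the objective values before and after the line search in $z\mapsto Fz$. Then

$$S(Fz)\equiv S(z)-2\omega(\infty),\qquad \log(f^-/f^+)=2G(\infty)+H(Fz)-H(z).$$

**Proof** The maps $P$ and $\Lambda$ preserve $\Omega$ and $y$. By (2.4), $P$ also preserves the zeros of $a$ and their signs $\sigma$. Let $W^-$ and $W^+$ denote the function

$$W=\frac{h-y}{h+y}=\frac{4t\,aq}{(h+y)^2}$$

just before and just after $\Lambda$. Its modulus tends to one on $\partial\Omega$. Indeed, inside $E_i$ the function $h$ is real and $y$ is imaginary and nonzero. At an endpoint, $h/y$ has half-integer order and so tends to $0$ or $\infty$.

The zeros and poles of $W$ in $\Omega$ are the zeros of $taq$, with the same orders. Such a point is a zero if $h/y=1$ and a pole if $h/y=-1$. By (2.5), $\Lambda$ does not change $h$ at the finite zeros of $tq$, so their contributions cancel in $V=W^+/W^-$. At infinity, $taq$ has a simple zero, and $h(\infty)=1+2\xi^T\eta$ changes from $-1$ to $1$. Hence $V$ has divisor

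$$\sum_pn_p[p]=2[\infty]+\sum_{\text{after}}\sigma(u)[u]-\sum_{\text{before}}\sigma(u)[u].$$

The maximum principle gives $\log|V|=-\sum n_pG_\Omega(\cdot,p)$, where $G_\Omega$ is the Green function. Evaluating at $0$, where $V(0)=a^+(0)/a^-(0)=f^+/f^-$, proves the second identity.

The flux of $G_\Omega(\cdot,p)$ through a small loop around $E_i$ is $2\pi\omega_i(p)$. The flux of $\log|V|$ is an increment of $\arg V$, so it belongs to $2\pi\mathbb Z$. This proves the first identity. ∎

**Lemma 3.6** Let $z$ be regular, and put $\varepsilon=\cos\theta+J^{1/2}$. Then

$$S(Dz)\equiv S(z)+O(\varepsilon),\qquad H(Dz)=H(z)+O(\varepsilon).\tag{3.7}$$

If $\cos\theta\ge J^{1/4}$, then both $z$ and $Dz$, each with its own $\bar\omega$ and $Q$, satisfy

$$S=(n-1)\bar\omega-Q\zeta+O(J^{1/2}),\qquad \zeta_i=\log\big(\xi_i^2|\chi'(\lambda_i)|\big).\tag{3.8}$$

**Proof** A hat marks an object belonging to $Dz$. By (2.7) and (3.2), $E_j$ and $\hat E_j$ lie on the same side of $\lambda_j$. Their lengths are comparable and have ratio $1+O(\varepsilon^2)$.

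By the maximum principle, $G$ is bounded by the Green function of $\overline{\mathbb C}\setminus E_j$ with pole at $0$. Likewise, $|\omega_i-\delta_{ij}|$ is bounded by the one with pole at infinity, which exceeds $1$ on the other intervals. Both bounds are $O(\varepsilon)$ at real points within $C\varepsilon^2|E_j|$ of $E_j$. At such points, therefore,

$$G,\quad\hat G,\quad\omega_i-\delta_{ij},\quad\hat\omega_i-\delta_{ij}\quad\text{are all }O(\varepsilon).\tag{3.9}$$

The maximum principle outside $\bigcup(E_j\cup\hat E_j)$ now gives $\hat G-G=O(\varepsilon)$ and $\hat\omega-\omega=O(\varepsilon)$ everywhere.

The map $D$ fixes $a$, and $\hat h=\psi h+1-\psi$. Consider a zero $u$ of $a$ other than an eigenvalue. If $h(u)\hat h(u)>0$, its contributions to $S$ and $H$ change by $O(\varepsilon)$. Otherwise $h(u)\le0\le\hat h(u)$, so $|h(u)|\le C\varepsilon^2$. In that case Lemma 3.1 forces $\varepsilon\le2J^{1/4}$.

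Now $h(u)^2$ equals the product in (3.2). All its factors are $1+O(J)$, except the one belonging to the eigenvalue $\lambda_j$ nearest to $u$. It follows that $|u-\lambda_j'|\le C\varepsilon^4|E_j|$, so (3.9) applies at $u$. This proves (3.7).

If $\cos\theta\ge J^{1/4}$, Lemma 3.1 shows that all signs $\sigma$ are positive for both states, and that $U_i(u_j)=\log|u_j-\lambda_i|+O(J^{1/2})$. Lemma 3.4 and (3.4) then give (3.8). ∎

It remains to show that appreciable damping cannot occur too often. For an orbit of regular states and a large $L$, call $k$ a *return* if $L\le\ell_k\le2L$ and $\cos\theta_k\ge L^{-n-1}$. For integers $s\ge1$ put

$$R_s=\big\{(\ell,K)\in[L,2L]\times\Gamma_{2M}:\ \operatorname{dist}(2s\bar\omega,\mathbb Z^n)\le C_1L^{-1}\log L\big\}.$$

**Lemma 3.7** There are positive constants $C_1,C_2,c_2$ such that the following hold for large $L$.

(i) Let $k$ and $k+s$ be returns. Suppose either that $s\le L^{1/2}$, or that they are consecutive returns and $s\le L^n$. Then $(\ell,K)(z_{k+s})\in R_s$.

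(ii) $R_s$ is empty if $C_2\log L\le s\le c_2L$.

(iii) $|R_s|\le CL(L^{-1}\log L)^{n-1}$ if $s\ge C_2\log L$.

**Proof** (i) Let $k\le j<k+s$. If $j$ is not a return, (3.1) and (3.7) show that $D$ changes $\bar\omega$ by $O(L^{-2n-2})$, and changes $S$ by $O(L^{-n-1})$ modulo $\mathbb Z^n$.

If $j$ is a return, $D$ changes $(1/\ell,K)$ by $O(L^{-2})$, and hence changes $\bar\omega$ and $Q$ by $O(L^{-2})$. Here $\zeta=O(\log L)$ by Lemma 3.1. By (3.8), $S$ changes by $O(L^{-2}\log L)$.

Under either hypothesis, summing with Lemmas 3.4 and 3.5 gives

$$S(z_{k+s})-S(z_k)\equiv-2s\,\bar\omega(z_{k+s})+O(1/L).$$

The left side is $O(L^{-1}\log L)$ by (3.6) and (3.8). This determines $C_1$.

(ii) We have $K^T\Pi v=K^Tv=-\Phi(K)$, so $\|\Pi v\|\ge c$. By (3.6), some difference $|\bar\omega_i-\bar\omega_j|$ lies in $[c/L,C/L]$. For large $C_2$ and small $c_2$, the number $2s|\bar\omega_i-\bar\omega_j|$ then lies strictly between $2C_1L^{-1}\log L$ and $1/2$. This excludes membership in $R_s$.

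(iii) Put $r=\ell/L$. As $L\to\infty$, the maps $(r,K)\mapsto L(\bar\omega-\mathbf 1/n)$ converge in $C^1$ to $-\Pi v/(nr)$ near $[1,2]\times\Gamma_{2M}$.

The limit is a local diffeomorphism into $\mathbf 1^\perp$. Indeed, a vector in the kernel of its differential satisfies

$$-dK_i/K_i=v_i\,dr/r+e$$

for some scalar $e$. Multiplying by $K_i$ and summing gives $\Phi(K)\,dr=0$, so $dr=0$. Then $dK=-eK$, and $\sum\lambda_i\,dK_i=0$ forces $e=0$.

Cover $[1,2]\times\Gamma_{2M}$ by finitely many balls on which the maps are uniformly bi-Lipschitz. It follows that the preimage of any Borel set under $(\ell,K)\mapsto\bar\omega$ has measure at most $CL^n$ times the $(n-1)$-dimensional volume of that set.

By (ii), we may assume $s\ge c_2L$. Each coordinate $\bar\omega_i$ lies in an interval of length $C/L$. The condition defining $R_s$ confines it to a subset of length at most $CL^{-2}\log L$. Hence $|R_s|\le CL^n(L^{-2}\log L)^{n-1}$. ∎

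We can now prove the main result.

**Theorem 3.8** Suppose that Assumption 2.1 holds, and apply Algorithm 2.2 with $z_0$ chosen uniformly in $X_\delta$ with respect to $m$. As $\delta\to0$, the probability that $g_2^Tg_1>0$ tends to $1/2$. Conditionally on this event, the following hold with probability tending to one.

(a) The algorithm does not terminate, and $(1+\kappa)^{-2}\beta_k^{FR}\le\beta_k^{MPRP}\le\beta_k^{FR}$ for all $k\ge2$.

(b) $\|g_{k+n}\|/\|g_k\|\to0$.

(c) The bounds (1.5) hold for all large $k$, with positive constants that may depend on $A$ and the start. In particular,

$$\lim_{k\to\infty}\frac{\log\log(1/\|g_k\|)}{\log k}=1+\frac1n.$$

**Proof** Fix $M$ and a small $\delta$. We first prove (a)–(c) for almost every $z_0\in Z'_\delta$. Assertion (a) follows from Lemmas 2.3 and 2.4. Let $L$ run through the powers of two, and put

$$T_L=\#\{k\ge1:\ L\le\ell_k\le2L\}.$$

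*Lower bound on $\ell_k$.* Lemmas 3.2 and 3.3 give $\int_{Z'_\delta}T_L\,d\nu\le CL^n$. Almost surely, every $T_L$ is therefore finite, and $\ell_k\to\infty$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $T_L\le L^n\log^2L$ for all large $L$. Since $\ell_k$ increases, summation gives $k\le C\ell_k^n\log^2\ell_k$ for large $k$. Also $\ell_k\le\ell_1+Ck$ by (3.1). Hence, for large $k$,

$$\ell_k\ge c\,k^{1/n}/\log k.\tag{3.10}$$

*Upper bound on $\ell_k$.* Put $T=(L/\log^3L)^n$, and suppose that $T_L\le T$ for some large $L$. The increments of $\ell_k$ at the indices counted by $T_L$ sum to at least $L-C$. By (3.1), the indices that are not returns contribute $o(1)$ in total, and each return contributes at most $C$. So there are at least $cL$ returns.

Put $s_0=C_2\log L$. Group the returns into maximal runs whose successive gaps are less than $s_0$. Each run spans fewer than $s_0$ steps. Otherwise it would contain two returns at a distance in $[s_0,2s_0)$, contrary to Lemma 3.7(i) and (ii).

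There are thus at least $cL/\log L$ gaps between runs, of total length at most $T$. At least half of them have length at most $s_1=CTL^{-1}\log L$. By Lemma 3.7(i), each of these gaps ends at a state in

$$\mathcal R=\Big\{z:\ \cos\theta\ge L^{-n-1},\ (\ell,K)\in\bigcup_{s_0\le s\le s_1}R_s\Big\}.$$

Lemmas 3.2 and 3.7(iii) give

$$\nu(\mathcal R)\le C(\log L)^{n-1}\,s_1\,L\,(L^{-1}\log L)^{n-1}\le CL(\log L)^{-n-1}.$$

Every orbit under consideration visits $\mathcal R$ at least $cL/\log L$ times. Applying (3.5) to the indicator of $\mathcal R$, we obtain

$$\nu\{z_0\in Z'_\delta:\ T_L\le T\}\le C(\log L)^{-n}.$$

This is summable over powers of two, since $n\ge2$. So almost surely $T_L>(L/\log^3L)^n$ for all large $L$. Choosing $L$ with $2L<\ell_k\le4L$, we have $k\ge T_L$. Hence, for large $k$,

$$\ell_k\le C\,k^{1/n}\log^3k.\tag{3.11}$$

*Decrease of $f$.* Lemmas 3.4–3.6 give

$$\log\frac{f(x_{k+1})}{f(x_{k+2})}=\frac{2\ell_k}n+H(z_{k+1})-H(z_k)+O(1),\qquad |H(z_k)|\le\frac{n-1}n\,\ell_k+C.\tag{3.12}$$

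Summing over $n$ steps yields $\log\big(f(x_{k+1})/f(x_{k+n+1})\big)\ge2\ell_k/n-C$. Since $f(x_k)$ is comparable to $\|g_k\|^2$, this proves (b). Summing from the first step yields

$$\log\frac1{\|g_k\|}=\frac1n\sum_{j=1}^{k}\ell_j+O(k)\qquad(k\to\infty).$$

Now (3.10) and (3.11) give (c).

*Proportion of starts.* Write $\eta=\delta\eta'$. By (2.2), $I/\delta\to I^0=(\xi_i\eta_i')_i$ and $J/\delta\to-\xi^TA\eta'$ uniformly on $X_1$. The latter limit is nonzero almost everywhere and odd in $\eta'$. Hence the probability that $J>0$ tends to $1/2$.

For almost every $\xi$, the map $\eta'\mapsto I^0$ is a linear isomorphism onto $\mathbf 1^\perp$. On this hyperplane, the formula for $\Phi$ defines a homogeneous function of degree one. Its zero set is null. For $n=2$, this holds because $\Phi(I)=I_1\log(\lambda_1/\lambda_2)$. For $n\ge3$, $\Phi$ is analytic on each region of fixed signs, and its Hessian $\sum dI_i^2/I_i$ has rank at least $n-2\ge1$ on the hyperplane.

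It follows from Fatou's lemma that $\liminf_{\delta\to0}m(Z_\delta)/m(X_\delta)$ tends to $1/2$ as $M\to\infty$. Since $m(X_\delta)$ is proportional to $\delta^{n-1}$, Lemma 3.3 gives the same conclusion for $Z'_\delta$. ∎

The absolute value in (1.3) makes obtuse angles behave differently.

**Theorem 3.9** Suppose that Assumption 2.1 holds and $\kappa<17+12\sqrt2$. If $g_2^Tg_1<0$ in Algorithm 2.2, then

$$\|g_{k+1}\|\ge\frac ck\,\|g_k\|\qquad(k\ge1),$$

where $c>0$ depends on $A$ and the start. Consequently, the proportion of starts in $X_\delta$ that satisfy (1.5) tends to exactly $1/2$ as $\delta\to0$.

**Proof** For every vector $u$ we have $2(u^TA\eta)(u^T\eta)\le\|u\|^2(w+\|A\eta\|\|\eta\|)$. The Kantorovich inequality gives $\|A\eta\|\|\eta\|\le w(\kappa+1)/(2\sqrt\kappa)$. Since $\eta^T\xi^-=-1$,

$$\rho=1-\frac{(\eta^TA\xi^-)(\eta^T\xi^-)}{w\|\xi^-\|^2}\ge\frac12-\frac{\kappa+1}{4\sqrt\kappa}=:-\bar\rho.$$

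The bound on $\kappa$ says precisely that $\bar\rho<1$. By (2.7), $J_k$ stays negative, so $\psi_k\ge1$. Therefore

$$\frac1{|J_{k+1}|}\le\frac1{(1-|\rho_k|)|J_k|}\le\frac1{|J_k|}+\frac1{\lambda_1(1-\bar\rho)}.$$

Thus $|J_k|\ge c/k$, and the last inequality of (2.6) proves the first assertion. It implies $\log(1/\|g_k\|)\le k\log k+O(k)$, which excludes (1.5). The second assertion now follows from Theorem 3.8. ∎

## 4. Comparison of the methods

For FR, Lemma 2.3 shows that $J_k$ is constant, so (2.6) bounds $\|g_{k+1}\|/\|g_k\|$ below. Under the normalization in Algorithm 2.2, PRP makes consecutive directions conjugate, so Powell's theorem [3] applies. Table 1 collects these facts.

**Table 1.** Behavior under Assumption 2.1, with exact line search and $g_2^Tg_1\ne0$.

| Method | Starts | Behavior |
|---|---|---|
| FR | all | no faster than linear |
| PRP | all | termination or only linear convergence [3] |
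| MPRP, $\mu_1=\mu_3$ | acute, as in Theorem 3.8 | $\log(1/\Vert g_k\Vert)=k^{1+1/n+o(1)}$ |
| MPRP, $\mu_1=\mu_3$ | obtuse, with $\kappa<17+12\sqrt2$ | $\log(1/\Vert g_k\Vert)\le k\log k+O(k)$ |

The new rate also occurs with the standard first direction used in [1].

**Corollary 4.1** For every $n\ge2$ there are a smooth strongly convex function on $\mathbb R^n$ and a starting point such that MPRP, with $\mu_1=\mu_3$, exact line search and an initial steepest descent step, satisfies (1.5).

**Proof** Take a start satisfying Theorem 3.8(c), with $\|g_1\|=1$ and small $\eta\ne0$. The set $\{f\le f(x_1)\}$ lies in the ball about $0$ of radius $r=1/\lambda_1$. Put

$$x_0=x_1-3r\eta/\|\eta\|,\qquad g_0=-\eta/\|\eta\|^2,\qquad u=g_0-Ax_0.$$

For small $\eta$ we have $u^Tx_0>r\|u\|$. Choose a smooth convex function $\phi$ that vanishes on $(-\infty,r\|u\|]$ and has $\phi'(u^Tx_0)=1$. Then $\tilde f(x)=f(x)+\phi(u^Tx)$ is strongly convex, agrees with $f$ on the ball, and has gradient $g_0$ at $x_0$.

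Since $g_1\perp g_0$, the steepest descent step from $x_0$ ends at $x_1$. The next parameter is $\|\eta\|^2$, so $d_1=-g_1+\eta$. All later iterates are those of Algorithm 2.2. ∎

These results are asymptotic and assume exact arithmetic, and we make no claim about practical efficiency. We have not treated repeated eigenvalues, inexact line searches, or functions that are not quadratic near the minimizer. We also do not know whether the logarithms in (1.5) can be removed.
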